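\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\ip#1#2{\left\langle #1, #2 \right\rangle}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\cK{{\mathcal K}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\TT{{\mathbb T}}

\title{\LARGE \bf
Near-optimal adaptive choice of the points
in Markov and covariance interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input-to-state filter of order $N$ provides the Markov and covariance data of a scalar transfer function $W\in\cH_2$ at $N$ points in the disc. We show how to choose these points successively, from the data alone, when the data are exact and the input variance is known. For each fixed $\kappa>1$, $O(n\log(2n)\log(1/\delta))$ points give a stable model whose $\cH_2$ error is at most $\kappa$ times that of the best model of degree $n$ with stability margin $\delta$. The bound is the same for every $W$. A deterministic method that fixes its points in advance, or uses no covariances, needs $\Omega(1/\delta)$ points. Every deterministic method needs $\Omega(n\log(1/\delta)/\log\log(1/\delta))$ points when $\delta$ is below a constant times $n^{-16}$. The points are found from a semidefinite program, whose value is the smallest worst-case squared error that the data allow.
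\end{abstract}

\section{INTRODUCTION}

Mullis and Roberts \cite{MR} showed that stable models are obtained by matching covariances together with Markov parameters, and the idea was developed into the theory of q-Markov COVERs \cite{AS}. Enqvist \cite{E} used input-to-state filters to move the interpolation points from the origin to arbitrary places in the disc. The example in \cite{E} shows that the fit depends strongly on these places. That paper does not determine where the points should be put, how many are needed, or how large the error is.

The same questions arise for other interpolation methods. In spectral estimation the filter poles are tuning parameters \cite{BGL}, and in \cite{KG} they are chosen to minimize an a priori uncertainty bound on a prescribed region. In model reduction the points are moved or accumulated so as to approach a local $\cH_2$ optimum \cite{GAB,HM}, or are added greedily \cite{CGB}. The greedy expansion of \cite{QW} converges for every function in $\cH_2$, but each step maximizes over the whole disc. For a different kind of data, namely random time samples on a finite window, sums of undamped sinusoids can be recovered robustly with a polylogarithmic dependence on the bandwidth \cite{CKPS}. We know of no published rule for choosing interpolation points that is guaranteed to come close to the globally optimal error with a number of points logarithmic in the stability margin.

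Here such a rule is given, for scalar systems with exact data and known input variance. For each fixed $\kappa>1$ it uses
\[ O\big(n\log(2n)\log(1/\delta)\big) \]
points and comes within a factor $\kappa$ of the best model of degree $n$ with stability margin $\delta$ (Theorem~\ref{th:main}). The system may have any order, finite or not, and the optimal error may be arbitrarily small. The model can also be taken to have degree at most $n$ (Corollary~\ref{cor:n}). The data themselves certify the error, since the smallest worst-case error over all systems that match them can be computed exactly (Theorem~\ref{th:radius}).

The covariances thus do more than secure stability. Without them, or without adaptivity, an elementary example shows that a deterministic method needs $\Omega(1/\delta)$ points, which is exponentially worse in $\log(1/\delta)$. For $\delta$ below a constant times $n^{-16}$ we also prove that no deterministic method improves on our bound by more than a factor $O(\log(2n)\log\log(1/\delta))$ (Theorem~\ref{th:lower}). All these bounds count interpolation points, i.e.\ the order of the filter. They do not count arithmetic operations or the length of an experiment.

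\section{Problem formulation}

We first describe the data in the setting of \cite{E}, and then state what is required of a method for choosing the filter.

\subsection{Markov and covariance data}

Let $m$ be normalized Lebesgue measure on the unit circle $\TT$, let $\|\cdot\|$ be the norm of $L_2(m)$, and let $\cH_2$ be the Hardy space of the disc. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $Z=(a_1,\dots,a_N)$ be a list of points in the open disc. Repetitions are allowed, and always $a_1=0$. Put
\[ \tau(z)=\prod_{j=2}^N(1-\bar a_jz),\qquad
   b(z)=\prod_{j=1}^N\frac{z-a_j}{1-\bar a_jz}. \]
Take a reachable single-input pair $(A,B)$ where $A$ has the eigenvalues $\bar a_1,\dots,\bar a_N$. The entries of the input-to-state filter $G(z)=(I-zA)^{-1}B$ are a basis of
\[ \cK=\cK(Z)=\cH_2\ominus b\cH_2=\{q/\tau:\ \deg q\le N-1\}, \]
where $q$ denotes a polynomial. Note that $1\in\cK$. Let $P$ be the orthogonal projection onto $\cK$.

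For a system $W\in\cH_2$ driven by white noise of unit variance, the state-Markov vector and the state covariance are
\[ H=\int G\,\overline W\,dm,\qquad \Sigma=\int GG^*|W|^2dm. \]
We call them the \emph{data of $W$ on $Z$}. To know $H$ is to know $PW$, and then $P(uW)=P(uPW)$ is known for every bounded analytic $u$. To know $\Sigma$ is to know $\|uW\|$ for all $u\in\cK$. The data therefore determine the Hermitian form
\begin{equation}\label{D}
 D(u)=\|uW\|^2-\|P(uW)\|^2=\min_{v\in\cK}\|uW-v\|^2
\end{equation}
on $\cK$. They also determine the data on every sublist.

By the Fej\'er--Riesz theorem, the functions $|u|^2$ with $u\in\cK$ are exactly the quotients $t/|\tau|^2$ where $t\ge0$ is a trigonometric polynomial of degree at most $N-1$. They form a convex cone, and each nonzero element is $|u|^2$ for an outer $u\in\cK$. The next lemma produces systems with prescribed data. It uses only classical facts, for which see \cite{Ga,GS}.

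\begin{lemma}\label{lem:fill}
Let $\mu$ and $\mu'$ be finite positive measures on $\TT$.

(i) If $\int|u|^2d\mu'\le\int|u|^2d\mu$ on $\cK$, there is a positive measure $\nu$ with $\int|u|^2d(\mu'+\nu)=\int|u|^2d\mu$ on $\cK$.

(ii) Let $V\in\cH_2$ satisfy $\|uV\|^2<\int|u|^2d\mu$ for all nonzero $u\in\cK$. Then there are $W_k\in\cH_2$ with $PW_k=PV$ and $\|uW_k\|^2=\int|u|^2d\mu$ on $\cK$, such that for every $F\in\cH_2$
\begin{equation}\label{weak}
 \lim_{k\to\infty}\|W_k-F\|^2=\mu(\TT)-\|V\|^2+\|V-F\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The functional $t\mapsto\int t|\tau|^{-2}d(\mu-\mu')$ is nonnegative on nonnegative trigonometric polynomials of degree at most $N-1$. By the trigonometric moment theorem it is represented by a positive measure. Multiplying that measure by $|\tau|^2$ gives $\nu$.

In (ii), take $d\mu'=|V|^2dm$. The functional is now strictly positive, so $\nu$ can be chosen with a continuous density $\phi>0$, for instance by maximum entropy extension. Let $O$ be outer with $|O|^2=|V|^2+\phi$. Then $V/O$ is analytic and bounded by one. By the Nevanlinna--Pick theorem some finite Blaschke product $\theta_k$ agrees with $V/O$ at the zeros of $z^kb$, with multiplicity. The function $W_k=O\theta_k$ has the required data. Moreover $\|W_k\|^2=\mu(\TT)$ and $W_k-V\in z^k\cH_2$. Hence $W_k\to V$ weakly, which gives (\ref{weak}).
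\end{proof}

\subsection{Choosing the filter}

For $n\ge1$ and $0<\delta\le1/2$, let $\cR_{n,\delta}$ consist of the functions
\begin{equation}\label{r}
 r(z)=\frac{q(z)}{\prod_{i=1}^n(1-\bar p_iz)},\quad
 \deg q\le n,\quad |p_i|\le1-\delta .
\end{equation}
These are the models of degree at most $n$ with stability margin $\delta$. Write
\[ e_{n,\delta}(W)=\min_{r\in\cR_{n,\delta}}\|W-r\|,\qquad L=\log(1/\delta). \]
The minimum exists because the $p_i$ range over a compact set.

A \emph{method with $N$ points} starts from $a_1=0$ and chooses each further point as a function of the data on the preceding ones. After at most $N$ points it returns a model $F\in\cH_2$. Methods are thus deterministic. A method is \emph{$\kappa$-accurate} for $(n,\delta)$ if
\[ \|W-F\|\le\kappa\,e_{n,\delta}(W)\quad\mbox{for every }W\in\cH_2 . \]
The problem is to find such a method with as few points as possible.

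\section{The worst-case optimization problem}

In this section the list $Z$ is fixed. Call a positive measure $\nu$ on $\TT$ a \emph{hidden spectrum} if
\begin{equation}\label{hidden}
 \int|u|^2d\nu\le D(u)\quad\mbox{for all }u\in\cK .
\end{equation}
It describes output power that the covariance data permit and that the Markov data do not account for. Consider the problems
\begin{align*}
 (\mathfrak P)\qquad&\max\{\nu(\TT):\ \nu\mbox{ is a hidden spectrum}\},\\
 (\mathfrak D)\qquad&\min\{D(u):\ u\in\cK,\ |u|\ge1\mbox{ on }\TT\}.
\end{align*}

\begin{lemma}\label{lem:dual}
Both problems have solutions, and they have the same value, denoted by $\varrho(Z)^2$. The solution of $(\mathfrak D)$ can be taken without zeros in the closed disc. The number $\varrho(Z)\ge0$ does not increase when points are added to $Z$.
\end{lemma}

\begin{proof}
Relax $(\mathfrak D)$ to the minimization of $\sum_kD(u_k)$ over finite families in $\cK$ with $\sum_k|u_k|^2\ge1$ on $\TT$. This is a linear problem in the positive semidefinite matrix $\sum_k\xi_k^*\xi_k$, where $u_k=\xi_kG$, with a constraint in the space of continuous functions on $\TT$. Its Lagrange dual is $(\mathfrak P)$. The constant function $2$ is strictly feasible, so the two values agree and $(\mathfrak P)$ has a solution.

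The relaxation is exact. Given a feasible family, choose an outer $u\in\cK$ with $|u|^2=\sum_k|u_k|^2\ge1$. It has no zeros in the closed disc. The functions $\theta_k=u_k/u$ are analytic, $\sum_k|\theta_k|^2=1$ on $\TT$, and $P(u_kW)=P(\theta_kP(uW))$. Hence $\sum_k\|P(u_kW)\|^2\le\|P(uW)\|^2$, and so $D(u)\le\sum_kD(u_k)$.

If $D$ is positive definite, the minimum in $(\mathfrak D)$ is attained by compactness, and the last step makes the minimizer zero-free. If $D$ is singular, (\ref{D}) shows that $W=q_1/q_2$ for coprime polynomials of degree at most $N-1$. Since $W\in\cH_2$, $q_2$ has no zeros in the closed disc. A large multiple of $q_2/\tau$ is then feasible and has $D=0$.

Finally, enlarging $\cK$ adds constraints to (\ref{hidden}) and, by (\ref{D}), can only tighten the old ones.
\end{proof}

Let $u$ be a zero-free solution of $(\mathfrak D)$ and define
\begin{equation}\label{WZ}
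 W_Z=\frac{P(uW)}{u}.
\end{equation}
This model is computed from the data. It has degree at most $N-1$ and no poles in the closed disc. It matches $H$, because $u(W-W_Z)\in b\cH_2$.

Let $\cS$ be the set of systems with the same data as $W$. It is contained in the convex set
\[ \cC=\{V\in\cH_2:\ PV=PW,\ \|vV\|\le\|vW\|\ \ \forall v\in\cK\}. \]

\begin{theorem}\label{th:radius}
Every $V\in\cC$ satisfies $\|V-W_Z\|\le\varrho(Z)$, and
\[ \min_{F\in\cH_2}\ \sup_{V\in\cS}\|V-F\|=\varrho(Z). \]
\end{theorem}

\begin{proof}
For $V\in\cC$ we have $P(uV)=P(uW)$. Since $|u|\ge1$,
\[ \|V-W_Z\|^2\le\|uV\|^2-\|P(uV)\|^2\le D(u)=\varrho(Z)^2 . \]

For the reverse inequality assume $\varrho(Z)>0$ and let $\nu$ solve $(\mathfrak P)$. For $V\in W+b\cH_2$, and for $\chi$ in the compact convex set $\{|v|^2:v\in\cK,\ \|v\|=1\}$, put
\[ f(V,\chi)=\int\chi\,(|V|^2-|W|^2)\,dm+\int\chi\,d\nu . \]
This function is continuous, convex in $V$ and affine in $\chi$. Write $\chi=|v|^2$ with $v$ outer. Then $vb\cH_2$ is dense in $b\cH_2$, so $\inf_V\|vV\|=\|P(vW)\|$. By (\ref{hidden}), $\inf_Vf(V,\chi)\le0$.

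The minimax theorem \cite{Si} now gives $V_j$ with $f(V_j,\chi)\le1/j$ for all $\chi$. Taking $\chi=1$ shows that the $V_j$ are bounded. A weak limit point $V_*$ satisfies $f(V_*,\chi)\le0$ for all $\chi$. Thus $V_*\in\cC$ and $\|V_*\|^2\le\|W\|^2-\varrho(Z)^2$. In particular $V_*\ne W$.

For $0<s<1$, strict convexity shows that $V=(1-s)V_*+sW$ satisfies the hypothesis of Lemma~\ref{lem:fill}(ii) with $d\mu=|W|^2dm$. The resulting $W_k$ lie in $\cS$, and $\lim\|W_k-F\|^2\ge\|W\|^2-\|V\|^2$ for every $F$. Let $s\to0$.
\end{proof}

In the language of \cite{TWW}, $\varrho(Z)$ is the local radius of information and $W_Z$ is a center.

\begin{remark}\label{rem:cover}
Every model that matches $H$ and $\Sigma$ with an input variance $\Lambda\ge1$ belongs to $\cC$, so its distance to $W$ is at most $2\varrho(Z)$. This includes the q-Markov COVERs. It also includes every optimizer of the maximal variance problem in \cite{E}, since $W$ is feasible there with $\Lambda=1$.
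\end{remark}

\section{Adaptive choice of the filter}

The rule adds points where the hidden spectrum has its mass, and does so at several scales at once.

\subsection{The rule}

The \emph{dyadic arcs} are the half-open arcs obtained from $\TT$ by repeated halving, including $\TT$ itself. For such an arc $J$ with midpoint $\zeta_J$, put
\[ |J|=m(J),\qquad a_J=(1-|J|)\zeta_J . \]
Each dyadic arc carries a \emph{credit} $x(J)$, initially zero. The current list consists of $a_1=0$ together with $\lfloor x(J)\rfloor$ copies of $a_J$ for every $J$. Fix $M\in\{0,1,2,\dots,\infty\}$. One round consists of the following steps.

\begin{enumerate}
\item Obtain the data on the current list and a solution $\nu$ of $(\mathfrak P)$. If $\nu=0$, then $W_Z=W$, and the rule stops.
\item For each integer $j$ with $0\le j\le M$, let $\cJ_j$ be the set of arcs that are maximal, under inclusion, among the dyadic arcs with $x(J)<2^j$.
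\item For each $J\in\bigcup_j\cJ_j$, add $\nu(J)/\nu(\TT)$ to $x(J)$, once.
\end{enumerate}

Only finitely many credits are nonzero, so each $\cJ_j$ is a finite partition of $\TT$ and accounts for at most one unit of credit per round. No credit grows by more than one in a round. Hence $\cJ_j=\{\TT\}$ in the first $T$ rounds whenever $2^j\ge T$. After $T$ rounds the number of points is therefore
\begin{equation}\label{count}
 N\le1+T\big(2+\min\{M,\log_2T\}\big).
\end{equation}

Sampling in proportion to the remaining error is familiar from clustering \cite{ADK}, and near-best trees are grown from local error indicators in \cite{BD}. In the present problem the error is not a sum of local terms, and the modes of $W$ may differ in size by arbitrary factors. The next step deals with both difficulties.

\subsection{Where a hidden spectrum can lie}

Fix $r$ as in (\ref{r}) and an integer $\ell\ge1$. They are used only in the analysis. Define
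\[ \cI(J)=\{i:\ |p_i-a_J|\le10|J|\},\qquad\beta(J)=\#\cI(J). \]
If $J'$ is a half of $J$, then $|a_J-a_{J'}|\le5|J|$, so $\cI(J')\subset\cI(J)$. Also
\begin{equation}\label{geom}
 |\zeta-a_J|\ge|J|\ \ (\zeta\in\TT),\qquad|\zeta-a_J|\le5|J|\ \ (\zeta\in J).
\end{equation}
We have $\cI(\TT)=\{1,\dots,n\}$. If $i\in\cI(J)$, then $\delta\le11|J|$ and all of $J$ lies within distance $15|J|$ of $p_i$. Thus $i$ belongs to $\cI(J)$ for a bounded number of arcs in each of $O(L)$ generations, and
\begin{equation}\label{sumbeta}
 \sum_J\beta(J)\le CnL .
\end{equation}

Call $J$ \emph{active} if $\beta(J)\ge1$. Call it \emph{full} if $a_J$ occurs at least
\[ d(J)=3000\,(\beta(J)+\ell) \]
times among $a_2,\dots,a_N$. Let $\Gamma$ be the set of $\zeta\in\TT$ such that every active arc containing $\zeta$ is full.

We now construct an approximate partition of unity on $\Gamma$ whose members cancel the poles of $r$ exactly. It is written as the success probability of a coin-tossing experiment, a device that goes back to Bernstein polynomials and is used in Bernoulli factories \cite{KO}.

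\begin{lemma}\label{lem:coins}
There are finitely many $u_k\in\cK$ such that $u_kr\in\cK$ and
\[ \sum_k|u_k|^2\le1\mbox{ on }\TT,\qquad
   \sum_k|u_k|^2\ge1-2^{-\ell}\mbox{ on }\Gamma . \]
\end{lemma}

\begin{proof}
For $i\in\cI(J)$ and $\zeta\in\TT$ put
\[ \varphi_{i,J}(\zeta)=\frac{|1-\bar p_i\zeta|^2}{121\,|1-\bar a_J\zeta|^2}
   =\frac{|\zeta-p_i|^2}{121\,|\zeta-a_J|^2}. \]
By (\ref{geom}), $|\zeta-p_i|\le11|\zeta-a_J|$, so $0\le\varphi_{i,J}\le1$. By the Fej\'er--Riesz theorem, $1-\varphi_{i,J}=|s|^2/|1-\bar a_J\zeta|^2$ for a polynomial $s$ of degree at most one.

Given $\zeta\in\TT$, do the following for every pair $(J,J')$ where $J$ is active and full and $J'$ is a half of $J$. Go through the indices in $\cI(J)\setminus\cI(J')$ in increasing order. For the index $i$, toss a coin with probability $\varphi_{i,J}(\zeta)$ of heads until heads occurs, and then go on to the next index. Leave the pair when all its indices are done or when $d(J)/2$ tosses have been made. The experiment \emph{succeeds} if every $i\in\{1,\dots,n\}$ gets heads in at least one pair.

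There are finitely many possible records of the experiment, and they do not depend on $\zeta$. In each record, every toss can be assigned its own copy of $a_J$ among $a_2,\dots,a_N$. The probability of a record is a product of factors $\varphi_{i,J}$ and $1-\varphi_{i,J}$. Multiply its numerator and denominator by $|1-\bar a_j\zeta|^2$ for each unassigned $j\ge2$. The probability then has the form $|u(\zeta)|^2$, where $\tau u$ is a product of $N-1$ polynomials of degree at most one.

In a successful record, $n$ of these polynomials are constant multiples of $1-\bar p_1z,\dots,1-\bar p_nz$. So both $u$ and $ur$ lie in $\cK$. Let the $u_k$ correspond to the successful records. Then $\sum_k|u_k(\zeta)|^2$ is the probability of success, which is at most one.

Now let $\zeta\in\Gamma$, and let $\TT=J_0\supset J_1\supset\cdots$ be the dyadic arcs containing $\zeta$. The sets $\cI(J_g)\setminus\cI(J_{g+1})$ partition $\{1,\dots,n\}$. If $i$ lies in the $g$th set, then $J_g$ is active and full, and (\ref{geom}) gives
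\[ |\zeta-p_i|\ge5|J_{g+1}|\ge\tfrac12|\zeta-a_{J_g}| . \]
Every toss in the pair $(J_g,J_{g+1})$ thus gives heads with probability at least $1/484$. Write $\beta=\beta(J_g)$, and let $X$ be binomial with parameters $1500(\beta+\ell)$ and $1/484$. The pair is left incomplete with probability at most
\[ \Pr(X<\beta)\le2^\beta\,\mathbb E\,2^{-X}
   =2^\beta\Big(1-\frac1{968}\Big)^{1500(\beta+\ell)}
   \le2^{-\beta-\ell}. \]
The numbers $\beta(J_g)$ that belong to nonempty sets of the partition are distinct positive integers. The experiment therefore fails with probability at most $\sum_{\beta\ge1}2^{-\beta-\ell}=2^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:local}
Every hidden spectrum $\nu$ satisfies
\[ (1-2^{-\ell})\,\nu(\Gamma)\le\|W-r\|^2 . \]
\end{lemma}

\begin{proof}
Since $u_kr\in\cK$, (\ref{D}) and (\ref{hidden}) give
\[ \int|u_k|^2d\nu\le D(u_k)\le\|u_k(W-r)\|^2 . \]
Sum over $k$ and use Lemma~\ref{lem:coins}.
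\end{proof}

Note that the size of $r$ does not appear. This is why the number of points will not depend on the ratio $\|W\|/e_{n,\delta}(W)$.

\subsection{The number of points}

\begin{theorem}\label{th:main}
Let $n\ge1$, $0<\delta\le1/2$, $0<\eta\le1$ and $\ell=\lceil\log_2(2/\eta)\rceil$. Run the rule on exact data from any $W\in\cH_2$, with $2^M\ge3000(n+\ell)$. After
\[ T\ge C\eta^{-1}\ell\,n\log(1/\delta) \]
rounds, or at an earlier stop, the list $Z$ satisfies
\[ \|W-W_Z\|\le\varrho(Z)\le(1+\eta)\,e_{n,\delta}(W). \]
With the smallest admissible $M$ and $T$, the number of points is
\[ N\le C\eta^{-1}\log(2/\eta)\;n\log(2n/\eta)\,\log(1/\delta). \]
\end{theorem}

\begin{proof}
If the rule stops, then $\varrho(Z)=0$. Otherwise let $r$ attain $e_{n,\delta}(W)$ and put
\[ \Phi=\sum_{J\ \mathrm{active}}\min\{x(J),2d(J)\}. \]
This quantity starts at zero and never decreases. By (\ref{sumbeta}) it is at most $C\ell nL$.

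Consider one round, with its measure $\nu$ and its set $\Gamma$. Let $\zeta\notin\Gamma$. Then $\zeta$ lies in an active arc $J$ with $x(J)<d(J)$. Choose $j$ with $d(J)\le2^j<2d(J)$. The assumption on $M$ gives $j\le M$. The arc $J$ is contained in some $\hat J\in\cJ_j$. Since $\beta(\hat J)\ge\beta(J)$, the arc $\hat J$ is active and
\[ x(\hat J)<2^j\le2d(\hat J)-1 . \]
The whole credit given to $\hat J$ in this round is therefore added to $\Phi$. The arcs $\hat J$ cover $\TT\setminus\Gamma$, so $\Phi$ grows by at least $1-\nu(\Gamma)/\nu(\TT)$.

It follows that in one of the first $T$ rounds
\[ \nu(\Gamma)/\nu(\TT)\ge1-C\ell nL/T\ge1-\eta/2 . \]
In that round Lemma~\ref{lem:local} gives
\[ (1-\eta/2)^2\,\nu(\TT)\le e_{n,\delta}(W)^2 . \]
Now use $(1-\eta/2)^{-1}\le1+\eta$, the monotonicity in Lemma~\ref{lem:dual}, and Theorem~\ref{th:radius}. The bound on $N$ follows from (\ref{count}).
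\end{proof}

By Remark~\ref{rem:cover}, a maximal variance interpolant of \cite{E} on the same points has error at most $2(1+\eta)e_{n,\delta}(W)$.

\begin{remark}
With $M=\infty$ the rule has no parameters. A single run then satisfies the error bound for all $n$, $\delta$ and $\eta$ at once, each after its own number $T$ of rounds, with $N=O(T\log 2T)$ points.
\end{remark}

\begin{remark}
Suppose that each round uses, in place of $D$, a Hermitian form $\tilde D$ with $D(u)\le\tilde D(u)\le D(u)+\epsilon^2\|u\|^2$. Since $\sum_k\|u_k\|^2\le1$, the right side in Lemma~\ref{lem:local} grows by at most $\epsilon^2$. The value of $(\mathfrak P)$ can only increase. The same proof shows that the selected list satisfies $\varrho(Z)^2\le(1+\eta)^2(e_{n,\delta}(W)^2+\epsilon^2)$.
\end{remark}

The degree of $W_Z$ may exceed $n$. Applying the rule to successive residuals removes this drawback.

\begin{corollary}\label{cor:n}
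For each $0<\eta\le1$ there is a constant $C_\eta$ such that, for all $n$ and $\delta$, some $(1+\eta)$-accurate method with at most $C_\eta n\log(2n)\log(1/\delta)$ points returns a model in $\cR_{n,\delta}$.
\end{corollary}

\begin{proof}
Write $e=e_{n,\delta}(W)$ and $Q=\lceil(32/\eta)^2\rceil$. Theorem~\ref{th:main} gives a model $F_1$ with $\|W-F_1\|\le2e$. Put $E_k=W-F_k$. For $k=1,\dots,Q$, apply the theorem to $E_k$ with degree $2n$ and accuracy factor $\sqrt{1+1/Q}$. Add the resulting model to $F_k$ to obtain $F_{k+1}$.

The data of $E_k$ can be computed from data of $W$. Indeed, a model $W_Z$ lies in $\cK(Y)$ for a list $Y$ of the same length as $Z$. Let $Y_k$ be the concatenation of these lists for the summands of $F_k$, so that $F_k\in\cK(Y_k)$. If $u\in\cK(Z)$, then $uF_k$ lies in the space $\cK$ of the concatenation of $Z$ and $Y_k$. The data of $W$ on that list determine $\ip{uW}{uF_k}$, hence $\|uE_k\|$, and they determine the Markov data of $E_k$. This at most doubles the total number of points in the $Q+1$ runs. In particular all the norms $\|E_k\|$ are known.

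Let $\gamma_k$ be the supremum of $|\ip{E_k}{s}|$ over $s\in\cR_{2n,\delta}$ with $\|s\|=1$. Then $e_{2n,\delta}(E_k)^2=\|E_k\|^2-\gamma_k^2$, and so
\[ \gamma_k^2\le h_k:=\|E_k\|^2-\frac{\|E_{k+1}\|^2}{1+1/Q}. \]
Since $(1+1/Q)^Q<3$, this implies $\|E_k\|^2\le12e^2$. The sum $\sum_{k=1}^Q(1+1/Q)^{1-k}h_k$ telescopes and is at most $4e^2$. Choose $k$ with the smallest $h_k$. Then $\gamma_k^2\le12e^2/Q$.

Return a best approximant $\hat r\in\cR_{n,\delta}$ of the known function $F_k$. If $r$ is a best approximant of $W$, then $r-\hat r\in\cR_{2n,\delta}$ and $\|r-\hat r\|\le2\|F_k-r\|\le9e$. Expanding around $F_k$ gives
\begin{align*}
 \|W-\hat r\|^2-e^2&\le2\,\mathrm{Re}\ip{E_k}{r-\hat r}\\
 &\le18\sqrt{12/Q}\;e^2\le2\eta e^2,
\end{align*}
which proves the claim.
\end{proof}

The last step needs no further data, but it is a nonconvex problem, and we make no claim about its cost.

\section{Lower bounds}

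\subsection{A hidden resonance}

For $|w|<1$ put
\[ g_w(z)=\frac{\sqrt{1-|w|^2}}{1-\bar wz},\qquad\pi_w=|g_w|^2\ \mbox{ on }\TT . \]
Thus $\|g_w\|=1$ and $\pi_w$ is the Poisson kernel. Since $\ip{bg_w}{g_w}=b(w)$,
\begin{align}
 \|(b-b(w))g_w\|^2&=1-|b(w)|^2\nonumber\\
 &\le\sum_{j=1}^N\frac{(1-|w|^2)(1-|a_j|^2)}{|1-\bar a_jw|^2}.\label{bw}
\end{align}
Each term has mean at most $2\delta$ over the circle $|w|=1-\delta$. For some $w$ on that circle, the systems $\pm bg_w$ therefore have $e_{1,\delta}^2\le2N\delta$. They have the same data on $Z$, their Markov data vanish, and their distance is $2$.

A method that fixes $Z$ in advance cannot distinguish them. Neither can an adaptive method that sees only Markov data, if $Z$ is the list it chooses when all answers are zero. In both cases $\kappa$-accuracy requires
\[ N\ge\frac1{2\kappa^2\delta}, \]
already for $n=1$. Theorem~\ref{th:main} thus depends on both the covariances and the adaptivity.

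\subsection{Arbitrary methods}

One might hope that exact data would reveal the frequencies of the resonances in a number of steps independent of $\delta$. This is not the case.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. If $n\ge1$, $\kappa\ge1$ and $0<\delta\le c(n\kappa)^{-16}$, then every deterministic method that is $\kappa$-accurate for $(n,\delta)$ has
\[ N\ge c\,\frac{n\log(1/\delta)}{\log\big(\kappa\log(1/\delta)\big)} . \]
\end{theorem}

The proof is given in the appendix. It moves $n$ spectral peaks away from the chosen points without changing any data already reported.

\section{Formulas for computation}

The quantities above can be written with the matrices of \cite{E}. Let $\cG$ and $\cH$ solve
\[ \cG=A\cG A^*+BB^*,\qquad\cH=A\cH A^*+HB^* . \]
For $u=\xi G$ we have $P(uW)=\sigma G$ with $\sigma^*=\cG^{-1}\cH\xi^*$, and hence
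\[ D(u)=\xi\,(\Sigma-\cH^*\cG^{-1}\cH)\,\xi^* . \]
A matrix $S\succeq0$ equals $\int GG^*d\nu$ for a positive measure $\nu$ exactly when $S-ASA^*=BX+X^*B^*$ for some row vector $X$ \cite{Ge}. Let $\iota$ be the row vector with $\iota G=1$. Then $(\mathfrak P)$ is the semidefinite program
\[ \left[\begin{array}{rl}
 \displaystyle\max_{S,X}&\iota S\iota^*\\[1ex]
 \mbox{s.t.}&0\preceq S\preceq\Sigma-\cH^*\cG^{-1}\cH,\\
 &S-ASA^*=BX+X^*B^* .
 \end{array}\right] \]
Any measure that represents an optimal $S$ can be used in the rule, for instance one with finitely many atoms.

Let $u=\xi G$ be the solution of $(\mathfrak D)$ used in (\ref{WZ}). Then
\[ D(u)=\nu(\TT)\le\int|u|^2d\nu\le D(u), \]
so that
\[ (\Sigma-S-\cH^*\cG^{-1}\cH)\,\xi^*=0,\qquad W_Z=\frac{\sigma G}{\xi G}. \]
These are the equations of \cite{E} with $\Lambda=1$, applied after the hidden spectrum has been subtracted from the covariance.

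\section{Conclusions and future work}

For scalar systems with exact data and known input variance, the data themselves show where the next interpolation points should be placed. For a fixed accuracy factor greater than one, and for $\delta$ in the range of Theorem~\ref{th:lower}, the number of points needed by the best deterministic method lies between constant multiples of
\[ \frac{n\log(1/\delta)}{\log\log(1/\delta)}
 \quad\mbox{and}\quad n\log(2n)\log(1/\delta). \]
We have not closed the gap between these bounds, and no attempt was made to obtain small constants. Lower bounds for randomized methods, the case of unknown input variance, and the record length needed to estimate the data are left open.

\appendix

We prove Theorem~\ref{th:lower}. Let $Q\ge6$ be an integer. For a list $Z$ put $\omega=\sum_j\pi_{a_j}$, and call $\int_I\omega\,dm$ the \emph{load} of an arc $I$. If $I$ has midpoint $y$ and $|I|\le1/4$, put
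\[ w(I)=(1-|I|/Q)\,y . \]
Divide the arc with midpoint $y$ and measure $|I|/(2Q)$ into $Q$ equal arcs, and call them the \emph{successors} of $I$.

\begin{lemma}\label{lem:move}
There is an absolute constant $C_1\ge6$ such that the following holds with $\gamma=C_1/Q$. Let $I$ have load at most $1/2$, let $I'$ be a successor, and put $w=w(I)$ and $w'=w(I')$. Then $1-|b(w)|^2\le\gamma$, and
\[ (1-\gamma)\int|u|^2\pi_{w'}\,dm\le\int|u|^2\pi_w\,dm,\qquad u\in\cK . \]
\end{lemma}

\begin{proof}
Let $\zeta$ lie in the middle half of $I$. Every $a_j$ satisfies $|\zeta-a_j|\ge c|I|$, since otherwise $\pi_{a_j}$ alone would have more than half of its mass in $I$. Hence $\pi_{a_j}(\zeta)\le C\pi_{a_j}(\zeta')$ for all $\zeta'\in I$. Averaging over $\zeta'$ and summing over $j$ gives
\begin{equation}\label{omega}
 \omega(\zeta)\le C/|I| .
\end{equation}
Put $\rho=|I|/Q$. Since $|1-\bar a_jy|\le2|1-\bar a_jw|$, (\ref{bw}) and (\ref{omega}) give $1-|b(w)|^2\le8\rho\,\omega(y)\le C/Q$.

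For $u\in\cK(Z)$, the function $ug_w$ lies in the space $\cK$ of the list $(Z,w)$. The reproducing kernel of that space has squared norm $\omega(\zeta)+\pi_w(\zeta)$ at $\zeta\in\TT$. Therefore
\[ |u(\zeta)|^2\le\Big(1+\frac{\omega(\zeta)}{\pi_w(\zeta)}\Big)\int|u|^2\pi_w\,dm . \]
Let $\tilde I$ be the arc with midpoint $y$ and measure $\rho$. On $\tilde I$ we have $\pi_w\ge c/\rho$, so $\omega/\pi_w\le C/Q$ by (\ref{omega}). The arc $I'$ lies in the middle half of $\tilde I$, and $1-|w'|=\rho/(2Q^2)$. Outside $\tilde I$ we thus have $|\zeta-w|\le C|\zeta-w'|$ and $\pi_{w'}\le CQ^{-2}\pi_w$. Integrating over $\tilde I$ and its complement separately gives
\[ \int|u|^2\pi_{w'}\,dm\le(1+C/Q)\int|u|^2\pi_w\,dm, \]
and the lemma follows.
\end{proof}

\emph{Parameters.} Put $\varepsilon=1/(30\kappa)$ and $Q=\lceil C_1L/\varepsilon^2\rceil$. Let $\Delta$ be the largest integer with
\[ \delta':=\frac1{4nQ}\,(2Q^2)^{-\Delta}\ge\delta . \]
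Then $\delta'<2Q^2\delta$ and $Q\le C\kappa^2L$. Since $L\le8\delta^{-1/8}$, the assumption $\delta\le c(n\kappa)^{-16}$ with $c$ small ensures that $4nQ\le\delta^{-1/2}$ and $2Q^2\le\delta^{-1/2}$. It also makes $n^2\sqrt{\delta'}/\varepsilon^2$ smaller than any prescribed absolute constant. Hence $\Delta\ge1$ and
\begin{equation}\label{Delta}
 \frac{cL}{\log(\kappa L)}\le\Delta\le L .
\end{equation}
In particular $\gamma\le\varepsilon^2$ and $(1-\gamma)^\Delta\ge1-\varepsilon^2$. Define $\alpha>0$ by
\[ n\alpha^2=\frac{1-\varepsilon^2}{1+\varepsilon^2}. \]
We show that a method with $N\le n\Delta/8$ points is not $\kappa$-accurate. By (\ref{Delta}) this proves the theorem.

\emph{The answers.} We maintain disjoint arcs $I_1,\dots,I_n$, a function $V\in\cH_2$ and a positive measure $\mu$. The method is given the Markov data of $V$ and the covariance $\int GG^*d\mu$. Write $w_i=w(I_i)$. Initially the arcs have measure $1/(4n)$ and are centered at the $n$th roots of unity, $V=0$, and
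\[ d\mu=\Big(\varepsilon^2+\frac1n\sum_{i=1}^n\pi_{w_i}\Big)dm . \]
For the first point $a_1=0$, all loads are at most $1/4$.

Suppose $I_i$ has load at most $1/2$ and has been advanced $s$ times. To \emph{advance} it means to replace it by a successor $I'$, and to replace the summand $n^{-1}(1-\gamma)^s\pi_{w_i}dm$ of $d\mu$ by
\[ n^{-1}(1-\gamma)^{s+1}\pi_{w(I')}\,dm+d\nu . \]
Here $\nu$ is a positive measure chosen so that the covariance on the current list is unchanged. It exists by Lemmas~\ref{lem:move} and~\ref{lem:fill}(i). Since $1\in\cK$, the mass $\mu(\TT)=1+\varepsilon^2$ is also unchanged. An arc is \emph{finished} after $\Delta$ advances.

We keep the loads of the unfinished arcs at most $1/2$. When the method requests a new point $a$, consider each unfinished arc whose load would exceed $1/2$ with $a$ included. That load is at most $3/2$, so some successor has load at most $3/(2Q)\le1/4$ with $a$ included. Advance to this successor before adding $a$ to the list. If this finishes $I_i$, add $\alpha b_ig_{w_i}$ to $V$, where $b_i$ is the Blaschke product of the list with $a$ included. Then answer the request. None of these changes affects an earlier answer.

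Before each advance, the load of the arc has grown from at most $1/4$ to more than $1/2$. A new point adds a total load of at most one to the disjoint arcs. There are therefore at most $4N\le n\Delta/2$ advances, and at least $n/2$ arcs are unfinished when the method stops. Let $U$ be the set of their indices.

Advance these arcs until they are finished, without adding points and without changing $V$. For $i\in U$ let $b_i$ be the Blaschke product of the final list. The two functions
\[ V_\pm=\alpha\sum_{i\notin U}b_ig_{w_i}\pm\alpha\sum_{i\in U}b_ig_{w_i} \]
both have the reported Markov data. Now $1-|w_i|=\delta'$ for every $i$, Lemma~\ref{lem:move} gives $1-|b_i(w_i)|^2\le\varepsilon^2$, and
\begin{equation}\label{mu}
 d\mu\ge\Big(\varepsilon^2+\frac{1-\varepsilon^2}n\sum_i\pi_{w_i}\Big)dm .
\end{equation}

\emph{Two systems with these answers.} The midpoints of the arcs are at least $c/n$ apart. At each $\zeta\in\TT$, all but at most one of the numbers $|g_{w_i}(\zeta)|$ are therefore at most $Cn\sqrt{\delta'}$. By the choice of parameters, $\sum_i|g_{w_i}|\le\max_i|g_{w_i}|+\varepsilon^2$, and so
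\begin{equation}\label{sep}
 \Big(\sum_i|g_{w_i}|\Big)^2\le(1+\varepsilon^2)\Big(\sum_i\pi_{w_i}+\varepsilon^2\Big).
\end{equation}
From (\ref{mu}) and (\ref{sep}) we get $d\mu-|V_\pm|^2dm\ge\varepsilon^4dm$.

Integrating (\ref{sep}) gives $\sum_{i\ne j}\int|g_{w_i}g_{w_j}|\,dm\le3n\varepsilon^2$. Any functions $f_i$ with $|f_i|\le2|g_{w_i}|$ thus satisfy
\[ \Big|\,\Big\|\sum_if_i\Big\|^2-\sum_i\|f_i\|^2\Big|\le12n\varepsilon^2 . \]
Apply this to $f_i=\pm b_ig_{w_i}$, then to the terms with $i\in U$ alone, and then to $f_i=\pm(b_i-b_i(w_i))g_{w_i}$. Since $1-2\varepsilon^2\le n\alpha^2\le1$, the results are
\[ \|V_\pm\|^2\ge1-14\varepsilon^2,\qquad\|V_+-V_-\|\ge1, \]
\[ e_{n,\delta}(V_\pm)^2\le13\varepsilon^2 . \]

By Lemma~\ref{lem:fill}(ii) with $F=V_\pm$, there are $W_\pm\in\cH_2$ that have exactly the reported data and satisfy $\|W_\pm-V_\pm\|\le4\varepsilon$. Hence
\[ e_{n,\delta}(W_\pm)\le8\varepsilon,\qquad\|W_+-W_-\|\ge1-8\varepsilon . \]
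The method returns the same model for both systems. If it were $\kappa$-accurate, we would have $1-8\varepsilon\le16\kappa\varepsilon$. This is false for $\varepsilon=1/(30\kappa)$, and Theorem~\ref{th:lower} is proved.

\end{document}
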